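# Consistency of Regression under Strong Mixing Sampling: the Critical Capacity and the Role of Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***Coefficient regularization with a Mercer kernel has distribution-free error bounds when the sample is strongly mixing. We determine how much capacity a function class may have if such bounds are to survive without the kernel. Let $d_\gamma$ be the sequential fat-shattering dimension at scale $\gamma$. Over the classes with $d_\gamma\le\psi(\gamma)$, the worst limiting excess risk is $\min\{1,\inf_\gamma\gamma\psi(\gamma)\}$ up to absolute constants, for every polynomial mixing rate. Capacity $o(1/\gamma)$ therefore guarantees uniform consistency, while some class of capacity $O(1/\gamma)$ cannot be learned by any algorithm, even without noise. Kernel balls can have capacity of order $1/\gamma^2$, and a second theorem explains why they escape. For a class of finite capacity, the uniform law of large numbers holds under strong mixing if and only if its discrepancy metric embeds, on average, in a Hilbert space.***

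**Keywords:** Strong Mixing Condition. Coefficient Regularization. Sequential Fat-Shattering Dimension. Expander Graph.

## 1. Introduction and Main Results

For independent samples, a bounded function class obeys a distribution-free uniform law of large numbers exactly when its fat-shattering dimension is finite at every scale [1]. Blocking carries this over to $\beta$-mixing samples [2]. A sequential version of the dimension settles the same question for martingales [3]. Strong mixing is less well understood. The available results assume entropy bounds for the whole class [4], concern one process at a time [5, 6], or use Hilbert space operators [7, 8].

Let $X$ be a measurable space and $\rho$ a probability distribution on $Z=X\times[-1,1]$. Its regression function is $f_\rho(x)=E(y\mid x)$, and the risk of $f$ is $\mathcal E(f)=\int(y-f(x))^2d\rho$. A sample is a sequence $z_i=(x_i,y_i)$ whose terms all have law $\rho$. Its strong mixing coefficients are

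$$\alpha_k=\sup_j\ \sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(z_i:i\le j),\ B\in\sigma(z_i:i\ge j+k)\}.$$

Unless stated otherwise, we fix $a,t>0$ and assume

$$\alpha_k\le ak^{-t},\qquad k\ge1.\tag{1.1}$$

Under (1.1), Luo and Chang [8] studied the coefficient regularization scheme of Wu and Zhou [9],

$$f_z=\sum_{i=1}^mc_iK(\cdot,x_i),\qquad c=\arg\min_{c\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^mc_jK(x_i,x_j)\Big)^2+\lambda m\sum_{i=1}^mc_i^2.\tag{1.2}$$

Their error bound needs no assumption on the dimension of $X$ or on the marginal $\rho_X$. It does need $K$ to be positive semi-definite, although (1.2) makes sense without this. We ask whether positive definiteness can be replaced by a bound on capacity.

Let $F$ be a countable class of measurable functions from $X$ to $[-1,1]$. Consider a complete binary tree whose internal nodes carry pairs $(x,s)\in X\times\mathbb R$. The tree is *$\gamma$-shattered* if its leaves can be assigned functions in $F$ so that, at every node $(x,s)$, the functions below one child satisfy $f(x)\ge s+\gamma/2$ and those below the other satisfy $f(x)\le s-\gamma/2$. The *sequential fat-shattering dimension* $d_\gamma(F)$ is the supremum of the depths of such trees [3]. It dominates the ordinary fat-shattering dimension. The unit ball of a reproducing kernel Hilbert space with $K(x,x)\le1$ has $d_\gamma\le4/\gamma^2$, and this order is sharp over such kernels.

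For a signed measure $\mu$ put $\|\mu\|_F=\sup_{f\in F}|\mu(f)|$. Define

$$U_m(F)=\sup E\Big\|\frac1m\sum_{i=1}^m\delta_{x_i}-\rho_X\Big\|_F,\qquad R_m(F)=\inf_{\hat f}\ \sup\Big(E\,\mathcal E(\hat f)-\inf_{f\in F}\mathcal E(f)\Big).$$

The suprema run over all $\rho$ and all samples satisfying (1.1). The estimator $\hat f$ may be randomized and need not belong to $F$.

Given $\psi:(0,1]\to[1,\infty]$, we say that $F$ *has capacity $\psi$* if $d_\gamma(F)\le\psi(\gamma)$ for $0<\gamma\le1$. Let $u_m(\psi)$ and $e_m(\psi)$ be the suprema of $U_m(F)$ and $R_m(F)$ over all spaces and all classes of capacity $\psi$. Put

$$\theta(\psi)=\inf_{0<\gamma\le1}\gamma\,\psi(\gamma).$$

**Theorem 1** (i) For every $\psi$,

$$\limsup_{m\to\infty}u_m(\psi)\le66\,\theta(\psi),\qquad\limsup_{m\to\infty}e_m(\psi)\le528\,\theta(\psi).\tag{1.3}$$

Empirical risk minimization achieves the second bound. Both bounds remain true if (1.1) is replaced by $\alpha_k\le a_k$ for any given sequence $a_k\to0$.

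(ii) There is a countable class $F_*$ with $d_\gamma(F_*)\le42/\gamma$ for all $\gamma>0$ such that

$$U_m(F_*)\ge1\quad\text{and}\quad R_m(F_*)\ge1\qquad\text{for every }m.$$

This holds even if $y=f(x)$ for some $f\in F_*$ and the sample is a stationary reversible Markov chain with $\alpha_k\le q^k$, for any prescribed $q>0$. Moreover, for all $\psi$ and $m$,

$$\min\{u_m(\psi),e_m(\psi)\}\ge\tfrac1{42}\min\{1,\theta(\psi)\}.\tag{1.4}$$

Hence **all classes of capacity $\psi$ are uniformly learnable from strongly mixing samples if and only if $\liminf_{\gamma\to0}\gamma\psi(\gamma)=0$.**

By [1–3], $F_*$ obeys the uniform laws for independent samples, for $\beta$-mixing samples at any given rate, and for martingales. Under strong mixing, no estimator has a better worst case on its noise-free problems than the zero function.

Below the threshold, the scheme (1.2) no longer needs a Mercer kernel. Write $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$.

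**Corollary 1** Let $K$ be a continuous symmetric kernel on a compact metric space, with $|K|\le1$, whose sections $K(\cdot,x)$ form a class of capacity $\psi$. If $f_\rho=|L_K|^rg$ with $r>0$, and $0<\lambda\le1$, then

$$E\|f_z-f_\rho\|_{\rho_X}\le\lambda^{\min\{r/2,1\}}\|g\|_{\rho_X}+4\lambda^{-2}u_m(\psi).$$

If $\theta(\psi)=0$ and $\lambda=\min\{1,u_m(\psi)^{1/3}\}$, the right side tends to zero.

Kernel balls can lie far above the threshold, so capacity cannot explain the results of [7, 8]. The next theorem identifies the property that does.

**Theorem 2** Let $d_\gamma(F)<\infty$ for all $\gamma>0$. The following are equivalent.

(i) $U_m(F)\to0$ under every prescribed mixing rate $a_k\to0$.

(ii) $U_m(F)\to0$ under (1.1), for some $a,t>0$.

(iii) For every $\delta>0$ there is $c>0$ with the following property. Let $Q$ be a random probability measure with finitely many values, each finitely supported, and let $E\|Q-EQ\|_F\ge\delta$. Then there is a map $\Phi$ from these values into a Hilbert space such that

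$$\|\Phi(P)-\Phi(P')\|^2\le\|P-P'\|_F\ \text{ for all }P,P',\qquad E\|\Phi(Q)-E\Phi(Q)\|^2\ge c.\tag{1.5}$$

For a kernel ball with $K(x,x)\le1$, take $\Phi(P)=2^{-1/2}\int K(\cdot,x)\,dP(x)$. Theorem 2 says that some Hilbert space map of this kind is also necessary.

The closest earlier work is in differential privacy. Golowich [10] proved that $\liminf\gamma d_\gamma=0$ suffices for private regression from independent samples, using the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi [11]. Section 2 adapts their combinatorics. Section 4 uses expanders of large girth, which also serve as counterexamples in metric geometry [12], and an erasure pattern taken from replicated secret sharing [13]. The duality between spectral gaps and average embeddings in Section 5 is known [14, 15].

Our results concern uniform consistency. The convergence supplied by the proof of (1.3) is very slow, and we do not determine the best rate below the threshold.

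## 2. Estimation of Approximation Error

We approximate a class by layers of auxiliary functions. Apart from a short list, no function in a layer has much larger discrepancy than the higher layers have.

Fix $0<\gamma\le1$, an integer $d\ge0$, and a finite class $G$ of measurable functions $Z\to[-1,1]$ with $d_\gamma(G)\le d$. Here $Z$ may be any measurable space. The *rank* of $W\subset G$ is $\operatorname{rk}W=d_\gamma(W)$, with $\operatorname{rk}\emptyset=-1$. The *label* of $f$ at $z$ is $\lfloor f(z)/\gamma\rfloor$. There are at most $A=4/\gamma$ labels. Let $W(z,c)$ be the set of members of $W$ with label $c$ at $z$. Joining two shattered trees under a new root gives

$$\operatorname{rk}W\ge1+\min\{\operatorname{rk}W(z,c),\operatorname{rk}W(z,c')\}\qquad\text{if }W\ne\emptyset,\ |c-c'|\ge2.\tag{2.1}$$

The first lemma is the standard covering argument of [3].

**Lemma 1** There is $p=p(\gamma,d)$ such that, for $n\ge p$, independent variables $z_1,\dots,z_n$, and an independent copy $z_1',\dots,z_n'$,

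$$E\max_{f\in G}\Big|\frac1n\sum_{i=1}^n\big(f(z_i)-f(z_i')\big)\Big|\le4\gamma.$$

**Proof:** Fix the $2n$ points and $f\in G$. Visit the points in order, starting with $W=G$. At $z$, predict the smallest label $c$ that maximizes $\operatorname{rk}W(z,c)$. If the true label $c'$ of $f$ satisfies $|c-c'|\ge2$, correct the prediction to $c'$ and replace $W$ by $W(z,c')$.

By (2.1), each correction lowers the rank. Since $W$ always contains $f$, there are at most $d$ corrections. The corrections determine the whole sequence of predictions, so there are at most $N=(1+2nA)^d$ such sequences. Each corrected prediction $c$ satisfies $|f(z)-\gamma(c+\frac12)|\le\frac32\gamma$.

Symmetrization and the maximal inequality for Rademacher sums now bound the expectation by $3\gamma+3\sqrt{2\log(2N)/n}$. This is at most $4\gamma$ for large $n$. ∎

Every nonempty class is called *$0$-irreducible*. A nonempty class $W$ is *$k$-irreducible* if, for every $z$, some $W(z,c)$ has the same rank as $W$ and is $(k-1)$-irreducible. This property becomes stronger as $k$ grows.

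A *decision tree* partitions a class by asking adaptively for labels at points. Induction on the depth gives two facts.

(a) If $W$ is $k$-irreducible, every decision tree for $G$ of depth at most $n\le k$ has a leaf $L$ such that $W\cap L$ has the rank of $W$ and is $(k-n)$-irreducible.

(b) If $W\ne\emptyset$ is not $k$-irreducible, it has a decision tree of depth at most $k$ all of whose leaves have smaller rank.

The *centre* of a $1$-irreducible class $W$ is the function

$$h_W(z)=\gamma\min\{c:\operatorname{rk}W(z,c)=\operatorname{rk}W\}\in[-2,1].$$

It is measurable, because it depends on $z$ only through the labels of the members of $G$. By (2.1),

$$\operatorname{rk}W(z,c)=\operatorname{rk}W\quad\Longrightarrow\quad h_W(z)\in\{\gamma(c-1),\gamma c\}.\tag{2.2}$$

For $0\le j\le d$, put $k_j=2^{d-j}(2p+1)$. Let $H_j$ be the set of centres of $k_j$-irreducible classes of rank $j$. Let $N_j$ be a maximal subset of $H_j$ whose members are at uniform distance greater than $2\gamma$ from each other. Define

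$$T_j(\mu)=\max\{|\mu(h)|:h\in H_j\cup\dots\cup H_d\},$$

where an empty maximum is $0$. In particular $T_{d+1}=0$.

A singleton has rank $0$ and is irreducible of every order. So, when $\mu$ is a difference of two probability measures,

$$\|\mu\|_G\le T_0(\mu)+\gamma.\tag{2.3}$$

**Lemma 2** If $\mu$ is a difference of two probability measures and $0\le j\le d$, the list

$$\Lambda_j(\mu)=\{h\in N_j:\ |\mu(h)|>T_{j+1}(\mu)+26\gamma\}$$

has at most $M=A^{k_0}$ elements.

**Proof:** Let $H=H_0\cup\dots\cup H_d$. By (a) and (2.2), for each $h\in H$ and any $2p$ points there is $f\in G$ with $0\le f-h<2\gamma$ at those points. Thus Lemma 1, with $n=p$, holds for $H$ with $6\gamma$ in place of $4\gamma$. By Jensen's inequality, every probability measure is approximated within $6\gamma$, uniformly on $H$, by the empirical measure of some $p$ points.

Apply this to the two measures that define $\mu$. We obtain a set $S$ of at most $2p$ points such that, for $h,h'\in H$,

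$$|h-h'|\le\gamma\text{ on }S\quad\Longrightarrow\quad|\mu(h)-\mu(h')|\le26\gamma.\tag{2.4}$$

Build a decision tree for $G$ by first asking for the labels on $S$. Whenever a leaf of rank $i>j$ is not $k_i$-irreducible, attach to it the tree given by (b). Each rank is treated at most once along a branch, so the depth is at most $2p+\sum_{i>j}k_i=k_j-1$. There are at most $M$ nonempty leaves, and each leaf of rank $i>j$ is $k_i$-irreducible.

Let $h_W\in\Lambda_j(\mu)$, where $W$ is $k_j$-irreducible of rank $j$. By (a), choose a leaf $L$ such that $W\cap L$ has rank $j$ and is $1$-irreducible.

Suppose that $\operatorname{rk}L>j$. Then $h_L\in H_{\operatorname{rk}L}$. At a point of $S$, all members of $L$ have the same label $c$, so $h_L=\gamma c$ there, and (2.2) gives $|h_W-h_L|\le\gamma$. By (2.4), $|\mu(h_W)|\le T_{j+1}(\mu)+26\gamma$, a contradiction. Hence $\operatorname{rk}L=j$.

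Finally, suppose that $h_W,h_{W'}\in\Lambda_j(\mu)$ lead to the same leaf $L$. For any $z$ there are labels $c,c'$ such that $(W\cap L)(z,c)$ and $(W'\cap L)(z,c')$ have rank $j$. Applying (2.1) to $L$ gives $|c-c'|\le1$, and (2.2) then gives $|h_W(z)-h_{W'}(z)|\le2\gamma$. By the definition of $N_j$, $h_W=h_{W'}$. Each leaf therefore accounts for at most one element of the list. ∎

## 3. Estimates of Sample Errors

Strong mixing makes it unlikely that the lists of two blocks of the sample intersect. We can therefore pass from one layer to the next at a cost of order $\gamma$. There are $d+1$ layers, which is the origin of the product $\gamma d$.

**Proposition 1** There are an integer $n_*$ and a number $\eta>0$, depending only on $\gamma$ and $d$, with the following property. If $G$ is a countable class with values in $[-1,1]$, $d_\gamma(G)\le d$, and $z_1,\dots,z_{n_*}$ have common law $\rho$ and $\alpha_1\le\eta$, then

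$$E\Big\|\frac1{n_*}\sum_{i=1}^{n_*}\delta_{z_i}-\rho\Big\|_G\le33\gamma(d+1).$$

**Proof:** By monotone convergence we may take $G$ finite. Put

$$b=\lceil3/\gamma\rceil,\qquad\eta=\frac{\gamma^2}{6b^2M^2},\qquad n_0=\lceil1/\eta\rceil,\qquad n_*=n_0b^{d+1}.$$

For an interval $B$ of indices, let $\mu_B$ be its empirical measure minus $\rho$. We use the classical inequality $|\operatorname{Cov}(\xi,\xi')|\le4\eta\|\xi\|_\infty\|\xi'\|_\infty$ for functions of disjoint intervals.

If $|B|\ge n_0$ and $h$ is a fixed centre, this gives $E\mu_B(h)^2\le9(1/|B|+\eta)\le18\eta$. By Chebyshev's inequality,

$$P\big(h\in\Lambda_j(\mu_B)\big)\le2\eta/\gamma^2.\tag{3.1}$$

Let $\Lambda,\Lambda'$ be the lists at layer $j$ of two disjoint intervals of length at least $n_0$. With auxiliary independent signs $\sigma_h$,

$$|\Lambda\cap\Lambda'|=E_\sigma\Big(\sum_{h\in\Lambda}\sigma_h\Big)\Big(\sum_{h\in\Lambda'}\sigma_h\Big).$$

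Both sums are bounded by $M$, by Lemma 2. Apply the covariance inequality for each fixed $\sigma$, and then (3.1):

$$E|\Lambda\cap\Lambda'|\le\sum_hP(h\in\Lambda)P(h\in\Lambda')+4M^2\eta\le\frac{2M\eta}{\gamma^2}+4M^2\eta\le\frac1{b^2}.\tag{3.2}$$

Now let $B$ consist of $b$ consecutive intervals $B_1,\dots,B_b$ of equal length at least $n_0$. Let $C$ be the largest number of the lists $\Lambda_j(\mu_{B_l})$ that contain one and the same function. Then

$$C\le1+\binom C2\le1+\sum_{l<l'}|\Lambda_j(\mu_{B_l})\cap\Lambda_j(\mu_{B_{l'}})|,$$

so $EC\le2$ by (3.2). For $h\in N_j$, the definition of the lists and the bound $|\mu_{B_l}(h)|\le3$ give

$$|\mu_B(h)|\le\frac1b\sum_{l=1}^bT_{j+1}(\mu_{B_l})+26\gamma+\frac{3C}b.$$

Passing from $N_j$ to $H_j$ costs $4\gamma$. For functions in higher layers, the first term alone is a bound. Hence

$$E\,T_j(\mu_B)\le\frac1b\sum_{l=1}^bE\,T_{j+1}(\mu_{B_l})+32\gamma.\tag{3.3}$$

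Apply (3.3) for $j=0,\dots,d$, starting from the whole sample, and use $T_{d+1}=0$ and (2.3). ∎

To treat a general sample with $\alpha_k\le a_k\to0$, choose $k$ with $a_k\le\eta$. All but fewer than $kn_*$ indices can be partitioned into progressions of length $n_*$ and step $k$. Proposition 1 applies to each progression, so

$$E\Big\|\frac1m\sum_{i=1}^m\delta_{z_i}-\rho\Big\|_G\le33\gamma(d+1)+\frac{2kn_*}m.\tag{3.4}$$

**Lemma 3** For each $z=(x,y)$, let $\phi_z$ be a monotone $1$-Lipschitz function. Then the class $\{z\mapsto\phi_z(f(x)):f\in F\}$ has dimension at most $d_\gamma(F)$ at scale $\gamma$.

**Proof:** At a node of a shattered tree, the values $\phi_z(f(x))$ below the two children are separated by a gap of length at least $\gamma$. So are the values $f(x)$. Changing the thresholds gives a tree shattered by $F$. ∎

**Proof of Theorem 1(i):** For any $\gamma$ with $\psi(\gamma)<\infty$, take $d=\lfloor\psi(\gamma)\rfloor$ in (3.4). Since $d+1\le2\psi(\gamma)$, the first bound follows.

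Next write

$$(f(x)-y)^2=4\cdot\tfrac14(f(x)-y)_+^2+4\cdot\tfrac14(y-f(x))_+^2.$$

By Lemma 3, the expected uniform deviation of the empirical risk from $\mathcal E$ is at most $8u_m(\psi)$. A minimizer of the empirical risk to within $1/m$ therefore has expected excess risk at most $8u_m(\psi)+1/m$. ∎

**Proof of Corollary 1:** As in [8], let $f_\lambda=(L_K^2+\lambda I)^{-1}L_K^2f_\rho$. The spectral theorem gives

$$\|f_\lambda-f_\rho\|_{\rho_X}\le\min\big\{1,\ \lambda^{\min\{r/2,1\}}\|g\|_{\rho_X}\big\}.$$

Put $g_\lambda=\lambda^{-1}L_K(f_\rho-f_\lambda)$. Then $f_\lambda=L_Kg_\lambda$, and both $g_\lambda$ and $f_\lambda$ are bounded by $1/\lambda$. Let

$$D_1=\sup_x\Big|\frac1m\sum_jK(x,x_j)g_\lambda(x_j)-f_\lambda(x)\Big|,\qquad D_2=\sup_x\Big|\frac1m\sum_jK(x,x_j)\big(y_j-f_\lambda(x_j)\big)-\lambda g_\lambda(x)\Big|.$$

By continuity the suprema may be taken over a countable set. Lemma 3 gives $ED_1\le u_m(\psi)/\lambda$ and $ED_2\le2u_m(\psi)/\lambda$.

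Let $\mathbf K=[K(x_i,x_j)/m]$ and $\mathbf g=(g_\lambda(x_i))_i$. The normal equation of (1.2) is $(\mathbf K^2+\lambda I)\,mc=\mathbf Ky$, so

$$(\mathbf K^2+\lambda I)(mc-\mathbf g)=\mathbf K(y-\mathbf K\mathbf g)-\lambda\mathbf g.$$

Every coordinate on the right is at most $D_1+D_2$ in modulus. The root mean square of $mc-\mathbf g$ is thus at most $(D_1+D_2)/\lambda$. It follows that $\|f_z-f_\lambda\|_\infty\le D_1+(D_1+D_2)/\lambda$. Take expectations. ∎

## 4. The Lower Bound for Learning

We use graphs on which a random walk decorrelates in one step, although every ball of moderate radius is a tree. The tree structure limits the capacity through the next lemma. Write $|u-v|$ for graph distance.

**Lemma 4** Let a connected graph have girth greater than $8L$, and let $\Delta>0$. Suppose that vertices $u_i,v_i$ and numbers $0\le r_i\le L$, for $1\le i\le N$, satisfy

$$|u_i-v_i|\ge r_i+\Delta,\qquad|u_j-v_i|\le r_i\quad(i<j).\tag{4.1}$$

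Then $N\le2+2L/\Delta$.

**Proof:** Assume $N\ge3$. The vertices $u_2,\dots,u_N$ lie within $L$ of $v_1$. The vertices $v_2,\dots,v_{N-1}$ lie within $L$ of $u_N$, hence within $2L$ of $v_1$. By the girth condition, the distances among all these vertices are those of a tree.

Let $D_i$ be the diameter of $\{u_i,\dots,u_N\}$. For $2\le i<N$ and $j,l>i$, the four-point inequality for trees gives

$$|u_j-u_l|+|u_i-v_i|\le\max\{|u_j-u_i|+|u_l-v_i|,\ |u_l-u_i|+|u_j-v_i|\}\le D_i+r_i.$$

Hence $D_{i+1}\le D_i-\Delta$. Since $D_2\le2L$ and $D_N=0$, the claim follows. ∎

Lubotzky, Phillips and Sarnak [16] constructed, for every prime $p\equiv1\pmod4$, connected $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $p+1$, have modulus at most $2\sqrt p$. For every $n\ge2$ we can therefore fix a finite regular graph, with vertex set $V_n$, such that:

- its girth exceeds $16n$;
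- every ball of radius $3n$ contains at most $|V_n|/n$ vertices;
- the nontrivial eigenvalues of its random walk have modulus at most $1/n$.

By the Markov property and the last condition, the stationary walk has $\alpha_k\le n^{-k}$. For large $n$ this is at most $\min\{ak^{-t},q^k\}$ for all $k\ge1$.

Let $\Omega_n$ be the set of tables $\omega:V_n\times V_n\to\{0,1\}$, and let $X_n=V_n\times\Omega_n$. For $\omega\in\Omega_n$ and $(v,\xi)\in X_n$, define

$$\kappa_\omega(v)=\prod_{u:\,|u-v|>3n}(-1)^{\omega(u,v)},$$

$$D_\omega(v,\xi)=\max\{|u-v|:\ \xi(u,w)\ne\omega(u,w)\text{ for some }w\ne v\},$$

$$f_\omega(v,\xi)=\kappa_\omega(v)\,\min\Big\{1,\Big(2-\frac{D_\omega(v,\xi)}n\Big)_+\Big\}.\tag{4.2}$$

An empty maximum is again $0$. Let $X$ be the disjoint union of the $X_n$, extend each $f_\omega$ by zero, and let $F_*$ be the class of all these functions.

**Lemma 5** $d_\gamma(F_*)\le42/\gamma$ for every $\gamma>0$.

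**Proof:** We may assume $\gamma\le2$. Descend a shattered tree of depth $N$. At the $i$-th node $(x_i,s_i)$, put $\sigma_i=1$ if $s_i\ge0$ and $\sigma_i=-1$ otherwise. Move to the child below which

$$\sigma_if(x_i)\ge|s_i|+\gamma/2.\tag{4.3}$$

Let $f_\omega$, with $\omega\in\Omega_n$, be the function at the final leaf. It is nonzero at every $x_i$, so $x_i=(v_i,\xi_i)\in X_n$. For $j\ge2$, choose a function below the other child of the $j$-th node. It is nonzero at $x_1$, so it equals $f_{\omega_j}$ for some $\omega_j\in\Omega_n$.

Put $r_i=n(2-|s_i|-\gamma/2)\in[n,2n]$. A table whose function satisfies (4.3) has $\kappa(v_i)=\sigma_i$ and $D(x_i)\le r_i$. This applies to $\omega$ for all $i$, and to $\omega_j$ for $i<j$. Therefore

$$\omega(u,w)\ne\omega_j(u,w),\quad i<j,\quad v_i\ne w\quad\Longrightarrow\quad|u-v_i|\le r_i.\tag{4.4}$$

We divide the indices $j\ge2$ into two types.

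*Type I: $\kappa_{\omega_j}(v_j)\ne\kappa_\omega(v_j)$.* The two signs agree at every earlier $v_i$, so $v_j$ differs from all of these vertices. The two tables differ at some entry $(u_j,v_j)$ with $|u_j-v_j|>3n\ge r_j+\gamma n$. By (4.4), the indices of this type satisfy (4.1) with $L=2n$ and $\Delta=\gamma n$. Their number is at most $2+4/\gamma$.

*Type II: $\kappa_{\omega_j}(v_j)=\kappa_\omega(v_j)=\sigma_j$.* Here $|f_{\omega_j}(x_j)|\le|s_j|-\gamma/2<1$, so $D_{\omega_j}(x_j)\ge r_j+\gamma n$. Thus $\omega_j$ differs from $\xi_j$ at an entry $(u_j,w_j)$ with $w_j\ne v_j$ and $|u_j-v_j|\ge r_j+\gamma n$. Since $D_\omega(x_j)\le r_j$, the table $\omega$ agrees with $\xi_j$ there. So $\omega(u_j,w_j)\ne\omega_j(u_j,w_j)$.

Colour the vertices red or blue at random, and keep the indices of Type II for which $v_j$ is red and $w_j$ is blue. Some colouring keeps at least a quarter of them. For kept indices $i<j$ we have $v_i\ne w_j$, so (4.4) again gives (4.1). Hence there are at most $4(2+4/\gamma)$ indices of Type II.

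Altogether, $N\le1+5(2+4/\gamma)\le42/\gamma$. ∎

**Proof of Theorem 1(ii):** Fix $m$ and take $n\ge m$ large. For a table $\omega$, let $\omega^v$ be obtained by setting to zero all entries $(u,w)$ with $|u-v|\le n$ or $w=v$. Then $f_\omega(v,\omega^v)=\kappa_\omega(v)$.

Let $\rho_\omega$ be the law of

$$z_\omega(v)=\big((v,\omega^v),\ \kappa_\omega(v)\big)$$

for uniform $v\in V_n$. As the sample take $z_\omega(v_1),\dots,z_\omega(v_m)$, where $(v_i)$ is the stationary random walk. This is a noise-free stationary reversible Markov chain with marginal $\rho_\omega$ and $\alpha_k\le n^{-k}$.

Choose $\omega$ and a test vertex $v$ uniformly, independently of each other and of the walk. With probability at least $1-1/n$ we have $|v-v_1|>3n$. Condition on such vertices and flip the single entry $\omega(v_1,v)$.

- The training inputs do not change, since $|v_1-v_i|\le n$ and row $v_1$ is erased in each of them.
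- The training outputs do not change, since they use only the columns $v_i\ne v$.
- The test input does not change, since column $v$ is erased in it.
- The test output $\kappa_\omega(v)$ changes sign.

On this event the test output is therefore a fair sign, given the sample and the test input. Every estimator has $E\,\mathcal E(\hat f)\ge1-1/n$ on average over $\omega$, hence for some $\omega$. Since $\mathcal E(f_\omega)=0$, letting $n\to\infty$ gives $R_m(F_*)\ge1$.

For the uniform deviation, take $\omega=0$ and let $\omega'$ have its only nonzero entry at $(v_1,v_1)$. Then $f_{\omega'}(v,0)=\min\{1,(2-|v-v_1|/n)_+\}$. This function equals $1$ on the sample and has mean at most $1/n$. Hence $U_m(F_*)\ge1$.

Finally, let $s=\min\{1,\theta(\psi)\}/42$. By Lemma 5, $d_\gamma(sF_*)\le42s/\gamma\le\psi(\gamma)$ for $\gamma\le1$. Clearly $U_m(sF_*)\ge s$. Under $\rho_\omega$, the function $sf_\omega$ has risk $(1-s)^2$, so $R_m(sF_*)\ge1-(1-s)^2\ge s$. This proves (1.4). ∎

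**Remark.** The order $1/\gamma$ is also critical in Corollary 1. On $V_n$ take $K(u,v)=\min\{1,|u-v|/(2n)\}$ and $y\equiv1$. Descending a shattered tree through its lower children produces a system (4.1) with $L=2n$ and $\Delta=2n\gamma$. The sections of $K$ thus have $d_\gamma\le2+2/\gamma$. The target $f_\rho=1$ is an eigenfunction of $L_K$ with eigenvalue at least $1-1/n$. Along the walk, however, $\|\mathbf K\|\le m/(2n)$, so $\|f_z\|_\infty\le m/(2n\lambda)$. For any fixed $m$ and $\lambda$, the error tends to $1$ as $n\to\infty$.

## 5. The Hilbert Space Criterion

We use two published results.

First, suppose that a class with values in $[-1,1]$ has finite sequential fat-shattering dimension at all scales. Then

$$E\sup_f\sum_{l=1}^k\varepsilon_lf\big(x_l(\varepsilon_1,\dots,\varepsilon_{l-1})\big)=o(k)\tag{5.1}$$

uniformly over all choices of the points $x_l(\cdot)$, where the $\varepsilon_l$ are independent signs [3].

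Second, let $\xi,\xi'$ be bounded random elements of a separable Hilbert space, whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then [17]

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le15\,\alpha\,\|\xi\|_\infty\|\xi'\|_\infty.\tag{5.2}$$

Split $\{1,\dots,2^k\}$ repeatedly into halves. At level $l$, for $1\le l\le k$, there are $2^{l-1}$ pairs of sibling intervals $B,B'$. Given points $x_1,\dots,x_{2^k}$, let $Q_B$ be the empirical measure on $B$. Let $\Delta_l$ be the average of $\|Q_B-Q_{B'}\|_F$ over the pairs at level $l$.

**Lemma 6** If $d_\gamma(F)<\infty$ for all $\gamma$, then $\sum_{l=1}^k\Delta_l=o(k)$, uniformly in the points.

**Proof:** The dual class consists of the maps $f\mapsto f(x)$ on $F$. It also has finite dimension at all scales. This is known (see [18]), and we recall the argument.

Suppose the dual class $\gamma$-shatters arbitrarily deep trees. Their nodes carry functions and their leaves carry points. Choose the point $x_1$ at any leaf, and colour each node $f$ by the multiple of $\gamma/2$ nearest to $f(x_1)$. A sufficiently deep tree with boundedly many colours contains a deep embedded monochromatic binary tree. Let $c_1$ be its colour and $f_1$ its root. Below one child of that root, either all points satisfy $f_1\ge c_1+\gamma/2$, or all satisfy $f_1\le c_1-\gamma/2$. Repeat within the monochromatic subtree below that child.

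Pass to a subsequence with one colour $c$ and one direction, say the first. We obtain arbitrarily long sequences with

$$f_i(x_j)\ge c+\gamma/2,\qquad f_j(x_i)\le c+\gamma/4\qquad(i<j).$$

Binary search among the odd-indexed functions, using the even-indexed points, gives $d_{\gamma/4}(F)=\infty$. This is a contradiction.

Now let independent signs $\varepsilon_1,\dots,\varepsilon_k$ select nested intervals, ending at a point $x_\varepsilon$. At step $l$ the sign $+1$ selects $B$ and the sign $-1$ selects $B'$, where the pair $B,B'$ depends on the earlier signs. Choose $f_l\in F$ and $\sigma_l=\pm1$, depending on that pair, with

$$\sigma_l(Q_B-Q_{B'})(f_l)\ge\tfrac12\|Q_B-Q_{B'}\|_F.$$

Then $E\,\varepsilon_l\sigma_lf_l(x_\varepsilon)\ge\Delta_l/4$. The products $\varepsilon_l\sigma_l$ are independent signs that generate the same filtration as the $\varepsilon_l$. Sum over $l$ and apply (5.1) to the dual class. ∎

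**Proof of Theorem 2:** Clearly (i) implies (ii).

*(ii) implies (iii).* Fix $0<\delta\le2$. Choose $\tau>0$ with $e^{-\tau k}\le ak^{-t}$ for all $k\ge1$. Choose $m$ so that $U_m(F)\le\delta/4$ and Lemma 1 applies with $\gamma=\delta/16$. That lemma extends to countable classes by monotone convergence. Put $c=\delta/(8\tau m)$.

Let $Q$ take the values $P_i$ with probabilities $\pi_i>0$, and suppose that no map satisfies (1.5). Write $d_{ij}=\|P_i-P_j\|_F$. The Gram matrices of centred configurations $(\Phi_i)$ with variance $c$ under $\pi$ form a compact convex set. Each such configuration has $\|\Phi_i-\Phi_j\|^2>d_{ij}$ for some pair. By the minimax theorem, there are symmetric weights $w_{ij}\ge0$ such that

$$\sum_{i<j}w_{ij}\|\Phi_i-\Phi_j\|^2>\sum_{i<j}w_{ij}d_{ij}$$

for all these configurations. Restrict to real-valued configurations, and rescale the weights so that the minimum of the left side is $c$. Then

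$$\operatorname{Var}_\pi g\le\sum_{i<j}w_{ij}(g_i-g_j)^2\ \text{ for all real }g,\qquad\sum_{i<j}w_{ij}d_{ij}\le c.\tag{5.3}$$

Consider the stationary continuous-time chain that jumps from $P_i$ to $P_j$ at rate $w_{ij}/\pi_i$. It is reversible with law $\pi$. By (5.3), its spectral gap is at least $1$, and the expected total $\|\cdot\|_F$-length of its jumps per unit time is at most $2c$.

Let $Q_l$ be its state at time $l\tau$. Given the chain, draw the points $x_l$ independently from the measures $Q_l$, and put $y_l=0$. This sample has marginal $\rho_X=EQ$ and $\alpha_k\le e^{-\tau k}$. Therefore

$$E\|Q_1-EQ\|_F\le E\Big\|Q_1-\frac1m\sum_{l=1}^mQ_l\Big\|_F+E\Big\|\frac1m\sum_{l=1}^m(Q_l-\delta_{x_l})\Big\|_F+U_m(F).$$

The first term is at most $2c\tau m=\delta/4$. The second is at most $\delta/4$, by Jensen's inequality and Lemma 1 applied conditionally on the chain. So $E\|Q-EQ\|_F\le3\delta/4<\delta$, which proves (iii).

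*(iii) implies (i).* Fix $\delta>0$ and take $c$ from (iii). We show that, for some $k$ depending only on $F$ and $\delta$, every sample of length $2^k$ with $\alpha_1\le c/60$ has expected discrepancy at most $2\delta$. The partition used for (3.4) then gives (i).

It suffices to treat samples with finitely many values. Indeed, monotone convergence reduces the discrepancy to that of a finite subclass. Each point can then be replaced by a representative of its cell in a finite partition on which that subclass is nearly constant. This does not increase the mixing coefficients.

Suppose the expected discrepancy exceeds $2\delta$. For a sibling pair put

$$e(B,B')=\tfrac12E\|Q_B-\rho_X\|_F+\tfrac12E\|Q_{B'}-\rho_X\|_F\le2.$$

By convexity, its average at each level exceeds $2\delta$. At least a fraction $\delta/2$ of the pairs at each level therefore have $e(B,B')\ge\delta$.

For such a pair, apply (iii) to the equal mixture of the laws of $Q_B$ and $Q_{B'}$, whose mean is $\rho_X$. Centre the resulting map $\Phi$. Then

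$$\|\Phi\|^2\le2,\qquad E\Phi(Q_B)=-E\Phi(Q_{B'}),\qquad E\|\Phi(Q_B)\|^2+E\|\Phi(Q_{B'})\|^2\ge2c.$$

By (5.2), $E\langle\Phi(Q_B),\Phi(Q_{B'})\rangle\le30\alpha_1$. Hence

$$E\|Q_B-Q_{B'}\|_F\ge E\|\Phi(Q_B)-\Phi(Q_{B'})\|^2\ge2c-60\alpha_1\ge c.$$

It follows that $E\sum_l\Delta_l\ge kc\delta/2$. For large $k$ this contradicts Lemma 6. ∎
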